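# Generalized Gaussian processes of finite range and norms on permutation groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. and W. Bożejko constructed a generalized Gaussian process with the function $b^{H(V)}$, $0\le b\le1$, where $H(V)$ counts the blocks of a pair-partition $V$ which cross some other block. We determine how far this example extends to weights defined by local data.

We say that a function has *finite range* if, for some $r$, it depends only on the numbers of balls of radius $r$ of each type in each non-trivial component of the crossing graph. We find all positive definite functions of finite range, for processes over an infinite-dimensional Hilbert space. They are the mixtures of an explicit family, and they depend only on the degrees within each component. We also find all additive negative definite functions of finite range, and the norms they give on $S(\infty)$.

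*MSC:* primary 46L54; secondary 43A35, 05C30.

**Keywords:** Gaussian processes; Pair-partitions; Circle graphs; Positive definite functions; Free convolutions; Permutation group.

## 1. Introduction

The paper [BB] works with three basic positive definite functions on pair-partitions: $q^{cr}$ from [BS1], $s^{n-cc}$ from [BS3], and $b^H$. The last one comes from Markov random matrices [BDJ], and its positivity is due to Buchholz (see [BB]). All three are read from the crossing graph. It is natural to look for more examples by weighting triple crossings, or any other pattern within a bounded distance of a block.

We show exactly what can be obtained in this way. A strongly multiplicative function of finite range is positive definite if and only if its value on every connected crossing graph $F$ with at least two vertices is
$$t(F)=\sum_i\lambda_i\,\epsilon_i^{cr(F)}\prod_{v\in F}\int x^{d(v)}\,d\nu_i(x).\tag{1}$$
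Here $d(v)$ is the degree, the sum is finite or countable, and the $\nu_i$ are non-zero positive measures on $[-1,1]\setminus\{0\}$. The parameters satisfy
$$\epsilon_i=\pm1,\qquad \lambda_i\ge1,\qquad\sum_i\lambda_i\|\nu_i\|\le1.\tag{2}$$

Sufficiency follows from known constructions. The new part is necessity. The closest necessary conditions known to us concern a single statistic. It is noted in [BBLS] that $s^{n-cc}$ loses positivity for $s>1$, and [BGM] treats functions of $n-cc$ on $S(\infty)$. Lovász and Szegedy [LS] classify reflection positive parameters defined on *all* graphs, but their theorem does not apply to functions given only on crossing graphs.

Several ideas in the proof are borrowed. Open diagrams come from Guţă and Maassen [GM]. The use of a commutative semigroup to obtain discrete parameters is modelled on Okounkov's proof [O] of Thoma's theorem. Lemma 2 adapts the four-cycle argument of Chung, Graham and Wilson [CGW].

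Section 2 contains the combinatorial definitions, Section 3 the examples and Section 4 the Hilbert space tools. The main theorem is proved in Section 5. In Section 6 we show that $b^H$ is the largest strongly multiplicative positive definite function of the component sizes with a given value on one crossing. Section 7 deals with norms on $S(\infty)$.

## 2. Definitions and remarks on crossing graphs

We write $V\in\mathcal P_2(2n)$ as a word in which each of $n$ letters occurs twice. Its *crossing graph* has the letters as vertices, two of them being adjacent if they alternate. Such graphs are called *circle graphs*. Rotating or reversing the word does not change the graph. The numbers of edges, components and non-isolated vertices are $cr(V)$, $cc(V)$ and $H(V)$.

We use three operations.

**($\alpha$) Gluing.** Let $R$ be a circle graph with root $u$ and word $uAuB$. Replacing one occurrence of $u$ in another word by $BuA$ glues $R$ to the vertex $u$.

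**($\beta$) Subdivision.** Put
$$\Pi_1=vu,\qquad\Pi_2=a_1uva_1,\qquad\Pi_k=a_1u\,(a_2a_1)\cdots(a_{k-1}a_{k-2})\,va_{k-1}.$$
An edge $uv$ is *exposed* if some word of the graph contains $vu$. Replacing this $\Pi_1$ by $\Pi_k$ turns the edge into a path with $k$ edges.

If $v$ is a letter whose two occurrences are closest, then all letters between them cross $v$. Hence a connected circle graph with at least two vertices has an exposed edge. By symmetry, every edge of a cycle $C_n$ is exposed.

**($\gamma$) Links.** The *link* $\Lambda(u,v)=ab\,uv\,ba$ joins $u$ and $v$ by two paths of length two. A *chain* is $\Lambda(z_0,z_1)\cdots\Lambda(z_{j-1},z_j)$. If $z_j=z_0$ and $j\ge2$, it is a *necklace*.

**Definition 1.** The *$r$-census* of a graph is the multiset of isomorphism types of its rooted induced balls of radius $r$. A function $t$ has *finite range* if, for some $r\ge1$, the value $t(V)$ depends only on the multiset of $r$-censuses of the components with at least two vertices. It is *strongly multiplicative* if it is the product of its values on the components.

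In particular, a function of finite range ignores singletons. From now on we fix $r$ and put $L=10r$.

**Remark 1.** Attach to a graph $F_0$, not necessarily connected, some paths of length at least $L$. Their inner vertices are new, and their ends, possibly equal, lie in $F_0$. The census of the result depends only on $F_0$, the number of path ends at each vertex, and the total length.

Indeed, a ball which meets $F_0$ looks as if each path end were the start of an infinite ray. All other balls are paths, and their number is fixed by the number of vertices. The same argument applies to chains with at least $L$ links.

## 3. Generalized Gaussian processes. Examples of finite range

Let $\mathcal H$ be an infinite-dimensional real Hilbert space. A function $t$ with $t(\emptyset)=1$ is *positive definite* if there are self-adjoint elements $G(f)$, $f\in\mathcal H$, of a $*$-algebra with a state $\varphi$, whose odd moments vanish and
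$$\varphi(G(f_1)\cdots G(f_{2n}))=\sum_{V\in\mathcal P_2(2n)}t(V)\prod_{(k,l)\in V}\langle f_k,f_l\rangle .$$

Let $\mathcal T$ be the set of strongly multiplicative functions which equal $1$ on a singleton and are given by (1) and (2). The empty sum gives the free Gaussian process. For $q,s,b\ne0$ the basic examples have one term:

| function | $\lambda$ | $\epsilon$ | $\nu$ |
|---|---|---|---|
| $q^{cr}$ | $1$ | $\operatorname{sgn}q$ | $\delta_{\sqrt{\lvert q\rvert}}$ |
| $s^{n-cc}$ | $1/s$ | $1$ | $s\delta_1$ |
| $b^H$ | $1$ | $1$ | $b\delta_1$ |

**Proposition 1.** *Every $t\in\mathcal T$ is positive definite.*

**Proof.** By [BS2], every symmetric array $q_{ab}\in[-1,1]$ has a mixed Gaussian family $(s_a)$. Its moments are sums over pairings of equal indices, with a factor $q_{ab}$ for each crossing.

Let $\nu$ have finite support, and take $q_{(x,k),(x',l)}=\epsilon xx'$. For orthonormal vectors $e_k$ put $G(e_k)=\sum_x\nu(\{x\})^{1/2}s_{x,k}$. This process has the function $\epsilon^{cr}\prod_v\int x^{d(v)}d\nu$. Positivity passes to pointwise limits, so $\nu$ may be arbitrary.

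By the Main Lemma of [BB], the free cumulants of a strongly multiplicative process are given by the moment formula restricted to connected $V$. For real $\lambda\ge1$, multiplying all joint free cumulants by $\lambda$ preserves positivity, by compression with a free projection [NS, Lecture 14].

Do this for each $i$, take the free sum, and add a free Gaussian field of variance $1-\sum\lambda_i\|\nu_i\|$. Cumulants add, which gives (1) for finite sums. Infinite sums follow by a limit. ∎

## 4. Open diagrams and colours

A *diagram with legs $J$* is a word in which the letters of $J$ occur once and all other letters twice. Let $D^*$ be the reversed word. In a concatenation, the inner letters of different diagrams are always taken distinct. A positive definite $t$ has the following property [GM].

**(P)** *For each $J$, the form $\langle D,E\rangle=t(D^*E)$ on diagrams with legs $J$ is positive semidefinite.*

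To see this, replace the legs of $D$ by fixed orthonormal vectors, and average each inner letter over $N$ further orthonormal vectors. This gives a polynomial $X_D$ in the field, and $\varphi(X_D^*X_E)\to t(D^*E)$ as $N\to\infty$.

Let $t$ have finite range and satisfy (P), with $t(\emptyset)=1$. It is real, since it is invariant under reversal. Prefixing a new leg is an isometry, because it only adds a singleton to $D^*E$. Prefixing a letter which is already a leg is the adjoint operation. Every word is built by these two operations, so $|t|\le1$.

We shall use the following theorem [BCR, Chapter 4].

**(B)** *Let $\phi$ be a bounded real function on a countable commutative monoid, with $\phi(1)=1$ and $(\phi(ab))_{a,b}$ positive semidefinite. Then $\phi(a)=\int\chi(a)\,d\mu(\chi)$ for a unique probability measure $\mu$ on the compact space of $[-1,1]$-valued characters.*

For the rest of this section let $t$ also be strongly multiplicative. Rooted connected circle graphs form a commutative monoid under gluing at the root. By ($\alpha$) and (P) with one leg, (B) applies to $t$ on this monoid. We obtain a probability space $(\Omega,\mu)$ and functions $\hat R(\chi)=\chi(R)$, whose span is dense in $L^2(\mu)$.

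To *colour* an occurrence of a letter by $R$ means to glue $R$ there. We extend this linearly.

**Lemma 1.** *Colouring extends to bounded real Borel functions on $\Omega$, and (P) remains true. The value of a closed coloured word depends only on its graph $F$ and on the products $f_v$ of the two colours of each letter. Denoting it by $t(F;f)$, we have*
$$|t(F;f)|\le\prod_v\|f_v\|_{L^1(\mu)}.\tag{3}$$

**Proof.** By multiplicativity, prefixing a new leg of colour $g$ multiplies norms by $\|g\|_2$. So its adjoint has norm at most $\|g\|_2$. Hence the value is bounded by the product of the $L^2$-norms of all colours, and the first two claims follow by continuity. For (3), write $f_v=|f_v|^{1/2}\cdot|f_v|^{1/2}\operatorname{sgn}f_v$. ∎

Vertices with no stated colour have colour $1$ and are called *plain*. Identities obtained from Remark 1 hold with arbitrary colours on $F_0$, by linearity and (3).

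**Remark 2.** Gluing a connected coloured graph $F'$ to a vertex $u$ multiplies $f_u$ by a bounded function $h$. It is defined by requiring $\int gh\,d\mu$ to be the value of $F'$ with root colour $g$. For colours $\hat R$ this is the definition of colouring, and (3) gives the general case.

**Lemma 2.** *Let $\xi(v)$ be a linear combination of coloured diagrams with legs $J\cup\{v\}$. Put $M=\xi(v')^*\xi(v)$, which has the legs $v',v$. If $\|M\|=0$, then $t(\xi(v)DvE)=0$ whenever this word is closed and no letter of $J$ occurs in $D$.*

**Proof.** We have $\|\xi(v)Dv\|^2=t(v'D^*MDv)$. After a rotation this is an inner product with $M$, so it is zero. A second application of the Cauchy–Schwarz inequality gives the claim. ∎

The lemma applies to every exposed edge $uv$, with $J=\{u\}$ and $\xi$ a combination of the $\Pi_k$. In that case $\|M\|^2$ is a combination of values of cycles, each made of four of these paths.

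## 5. The main theorem

**Theorem 1.** *Let $t$ have finite range, with $t(\emptyset)=1$.*

1. *If $t$ is strongly multiplicative, then it is positive definite if and only if $t\in\mathcal T$.*
2. *In general, $t$ is positive definite if and only if $t=\int_{\mathcal T}\chi\,d\pi(\chi)$ for a probability measure $\pi$ on $\mathcal T$, taken with the pointwise topology. This measure is unique.*

The proof rests on a coloured form of (1).

**Main Lemma.** *Let $t$ be strongly multiplicative, of finite range, and satisfy (P). Up to a null set, $\Omega$ is the disjoint union of a set $Z$ and at most countably many sets $\Omega_i$ of positive measure, such that*
$$t(F;f)=\sum_i\lambda_i\prod_{v\in F}I_i(f_v,d(v))\tag{4}$$
*for every connected circle graph $F$ with at least two vertices. Here $\lambda_i>0$ and*
$$I_i(f,k)=\frac1{\lambda_i}\int_{\Omega_i}fx^k\,d\mu,$$
*except that for some indices $i$, called symmetric, $I_i(f,k)=0$ for odd $k$. On each $\Omega_i$ the function $x$ is bounded, nowhere zero, and either real or purely imaginary.*

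**Proof.**

*Step 1: plain cycles.* Put $c_n=\hat C_n$ for $n\ge3$, and $c_2=1$. The diagrams $\Pi_k$, with $u$ coloured by $g$, have the Gram matrix $\int g^2c_{k+l}\,d\mu$. So almost everywhere $(c_{k+l})_{k,l\ge1}$ is a bounded positive semidefinite Hankel matrix. Hence $c_n=\int z^{n-2}d\sigma(z)$ for a probability measure $\sigma$ on $[-1,1]$, depending on the point of $\Omega$.

Remark 1 gives $c_nc_{n+2}=c_{n+1}^2$ almost everywhere for $n\ge L$. For even $n$ this is equality in the Cauchy–Schwarz inequality, so $z^{n-2}\sigma$ is zero or is concentrated at one point. Therefore
$$c_n=y\,\alpha^{n-1}\qquad(n\ge3),\tag{5}$$
where $y=\alpha=0$ on a set $Z$, while $0<y\alpha\le1$ and $|\alpha|\le1$ off $Z$.

The number $t(C_4;1_Z,1,1_{Z^c},1)$ is the squared norm of a coloured $\Pi_2$, so it is non-negative. Thus
$$t(C_4;1_Z,1,1_Z,1)\le\int_Zc_4\,d\mu=0.$$
The left side is $\|M\|^2$ for $\xi=\Pi_1$ with $u$ coloured by $1_Z$. Lemma 2 gives:

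**(Z)** *The value is zero if an endpoint of an exposed edge has its colour supported in $Z$.*

*Step 2: the partition.* Put $e=c_{2L}$. For rooted graphs $R,R'$ define two more rooted graphs:

- $A_R$ is $C_{2L}$ with $R$ glued opposite to the root;
- $B_{R,R'}$ is a path of length $2L$, rooted at its centre, with $R,R'$ glued at its ends.

Let $P$ run over these graphs and $C_{2L+1}$, and put $\Theta=(\hat P/e)_P$ on $Z^c$.

Take two vertices $u,v$ of a connected graph. By Remark 1, multiplying their colours by $\hat P,e$ gives the same value as multiplying them by $e,\hat P$. So if both colours are supported in $\{|e|\ge\delta\}$, a factor $\hat P/e$ can be moved from $u$ to $v$. The same then holds for polynomials in $\Theta$ and, by (3), for bounded Borel functions of $\Theta$. Letting $\delta\to0$, it holds for all colours supported in $Z^c$. In cycles and in $K_2$ no restriction on supports is needed, by (Z).

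Let $E\subset Z^c$ be the set on which the value of $\Theta$ is not an atom of its distribution. Divide $E$ into $k$ sets $E_j$ of equal measure, each measurable with respect to $\Theta$. By (3),
$$\int_Ec_4\,d\mu=\sum_jt(C_4;1_{E_j},1_{E_j},1,1)\le\frac1k.$$
Since $c_4>0$ off $Z$, we get $\mu(E)=0$.

Let $\Omega_i$ be the level sets of $\Theta$ of positive measure. On $\Omega_i$ the function $\alpha$ is a constant $\alpha_i\neq0$, so $y$ is bounded and of constant sign. Put
$$\lambda_i=\alpha_i^{-1}\int_{\Omega_i}y\,d\mu>0.$$
We shall choose $x$ with $x^2=y$. This already defines $I_i(f,k)$ for even $k$, and $I_i(1,2)=\alpha_i$.

*Step 3: coloured cycles.* Let $\xi=\Pi_k-\alpha_i^{k-1}\Pi_1$, with $u$ coloured by $1_{\Omega_i}$. By (5) and Step 2, a cycle of length $n$ occurring in $\|M\|^2$ has the value $\lambda_i\alpha_i^n$. Thus
$$\|M\|^2=\lambda_i(\alpha_i^k-\alpha_i^{k-1}\alpha_i)^4=0.$$
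So, if $f_u$ is supported in $\Omega_i$, each plain vertex inserted in an exposed edge $uv$ multiplies the value by $\alpha_i$.

Colour $C_n$ by $fe^{n-1},\hat R_2,\dots,\hat R_n$, with $f$ supported in $\Omega_i$. Since $1_{\Omega_i}$ can be moved around a cycle, we may subdivide every edge into $2L$ edges.

The factor $e^{n-1}$ represents $n-1$ cycles $C_{2L}$ glued at the first vertex. By Remark 1 we may move each $R_j$ to the vertex opposite the root in one of these cycles. Let $\vartheta(R)$ be the value of $\hat A_R/e$ on $\Omega_i$. Using (5) and cancelling the subdivision factor, we obtain
$$t(C_n;g,\hat R_2,\dots,\hat R_n)=\int gy\,d\mu\;\prod_{j=2}^n\alpha_i\vartheta(R_j)$$
for $g=fe^{n-1}$. By (3) this holds for every bounded $g$ supported in $\Omega_i$.

Apply this to both sides of $t(C_3;1_{\Omega_i},\hat R,1)=t(C_3;1,1_{\Omega_i}\hat R,1)$. It gives $\alpha_i\vartheta(R)=I_i(\hat R,2)$. Hence (4) holds for cycles.

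We can now repeat the first argument of this step with a coloured $\Pi_k$. It gives:

**(S)** *If $uv$ is exposed and $f_u$ is supported in $\Omega_i$, then inserting vertices of colours $g_j$ in this edge multiplies the value by $\prod_jI_i(g_j,2)$.*

The right side of (4) changes by the same factor.

*Step 4: one edge.* Define a bounded self-adjoint operator $W$ on $L^2(\mu)$ by $\int f\,Wg\,d\mu=t(K_2;f,g)$. It vanishes on $L^2(Z)$ and preserves each $L^2(\Omega_i)$. By (S) and Remark 2, $W^2=\alpha_iW$ on $L^2(\Omega_i)$.

Since $\hat B_{R,R'}=W^L\hat R\cdot W^L\hat R'$, the product $W\hat R\cdot W\hat R'$ is a constant multiple of $y$ on $\Omega_i$. If $W=0$ there, call $i$ symmetric and let $x=\sqrt y$.

Otherwise some $W\hat R$ is a non-zero multiple of a square root $x$ of $y$. Then every $W\hat R'$ is a multiple of $x$. So $W$ has rank one on $L^2(\Omega_i)$, with eigenvalue $\alpha_i$, which means $Wg=x\,I_i(g,1)$. In both cases (4) holds for $K_2$.

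Call a graph *good* if (4) holds for all its colourings. By (3), it is enough to check this when the colour of a chosen vertex is supported in $Z$ or in one $\Omega_i$.

By Remark 2, gluing a good graph with root $u$ multiplies the colour by $0$ on $Z$, and by $x^{d(u)}\prod_{v\ne u}I_i(f_v,d(v))$ on $\Omega_i$. For symmetric $i$ and odd $d(u)$ this product is zero, since there is a second vertex of odd degree. It follows that **two good graphs glued at a vertex form a good graph**.

*Step 5: links.* In a necklace with $j$ links, use (Z) and (S) to exchange the inner $\Pi_2$ of each link for a plain $\Pi_L$. We get $C_{2j}$ with $j$ long paths attached, two ends at each junction. By Remark 1 these paths can be replaced by one cycle $C_L$ glued at each junction. The resulting graph is good and has the same degrees. So necklaces are good.

We claim:

**(L)** *If $F$ is good and has a word containing $uv$, then replacing $uv$ by $\Lambda(u,v)$ gives a good graph.*

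By (Z) we may assume that $f_u$ is supported in $\Omega_i$. Let $\Lambda$ be the link with its given inner colours, and let $\Lambda'$ be a plain chain from $u$ to $v$ with $2L$ links. In both, colour $u$ by $1_{\Omega_i}$. Let $\kappa,\kappa'$ be the products of the factors $I_i$ over their inner vertices. Then $\kappa'\ne0$, and (4) for necklaces gives $\|\kappa'\Lambda-\kappa\Lambda'\|=0$. So it suffices to prove (4) for the graph $F'$ containing the plain chain $\Lambda'$.

Consider two graphs:

- $F'$ with two open chains of $L$ links glued at $u$;
- $F$ with one such chain at $u$, one at $v$, and a necklace of $2L$ links glued by a junction at $u$.

Both are connected, and by Remark 1 they have the same value. Their coloured degree lists also agree, and the second graph is good. An open chain consists of glued four-cycles, so it acts on $\Omega_i$ as a non-zero multiple of $y$. Thus (4) holds for $F'$ with $f_uy^2$ in place of $f_u$. Such functions are dense in $L^1(\Omega_i)$, which proves (L).

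*Step 6: induction on the number of edges.* Graphs with a cut vertex are good by induction and Step 4. So let $F$ have no cut vertex and at least three vertices. A closest pair of equal letters gives a subword $v\,u_1\cdots u_k\,v$, with $k=d(v)\ge2$.

Suppose $k=2$. If $u_1,u_2$ do not cross, then $F$ arises from a smaller graph by subdividing an exposed edge, and (Z) and (S) apply.

If they cross, let $F_0$ be $F$ without the vertex $v$ and the edge $u_1u_2$. Subdividing the exposed edge $u_1u_2$ of $F$ once gives $F_0$ with a link. If $F_0$ is connected, then $F$ is good by induction, (L), (Z) and (S). If it is not, then $F=C_3$, since $F$ has no cut vertex.

Suppose $k\ge3$. Replace the subword by $a\,u_1u_2\,a\,v\,u_3\cdots u_k\,v$, with a new letter $a$. The new graph $F_1$ is connected, since $F-v$ is. It has as many edges as $F$. So it is good, by the case of a cut vertex or by the preceding argument applied to $au_1u_2a$. By (L), the graph $F_2$ obtained by replacing $av$ with $\Lambda(a,v)$ is good too.

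By (Z), assume that $f_v$ is supported in $\Omega_i$. Put $\gamma=I_i(1,4)I_i(1,2)^2\ne0$ and
$$\xi(v)=\gamma\;v\,u_1u_2-a\,u_1u_2\,\Lambda(a,v),$$
with $v$ coloured by $1_{\Omega_i}$. A term of $\|M\|^2$ which uses the second summand $l$ times is a necklace with $l+2$ links. Therefore
$$\|M\|^2=\sum_{l=0}^4\binom4l(-1)^l\gamma^{4-l}\,\lambda_i\gamma^{l+2}=0.$$
Lemma 2 gives $\gamma\,t(F;f)=t(F_2;f)$. In $F_2$ the old vertices have their old degrees, and the three new vertices have degrees $4,2,2$. So (4) for $F_2$ gives (4) for $F$. ∎

**Proof of Theorem 1.** Sufficiency in both parts follows from Proposition 1.

Let $t$ be strongly multiplicative and satisfy (P). We first show that $|x|\le1$. Suppose that $E=\Omega_i\cap\{|x|\ge1+\delta\}$ has positive measure. Colour all vertices of $K_n$ by $1_E$, with $n$ odd. Then (3) and (4) give
$$\lambda_i^{1-n}(1+\delta)^{n(n-1)}\le1,$$
which fails for large $n$.

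Next we prove the lower bound $\lambda_i\ge1$. Let $\epsilon_i$ be the sign of $\alpha_i$. Let $\nu_i$ be the distribution of the real function $x/\sqrt{\epsilon_i}$ under $\lambda_i^{-1}\mu|_{\Omega_i}$, symmetrized if $i$ is symmetric. Then (4) gives (1), and
$$\sum_i\lambda_i\|\nu_i\|=\mu(Z^c)\le1.$$

Consider $D_l=a_1\cdots a_l\,uv\,a_l\cdots a_1$, with both legs coloured by $1_{\Omega_i}$. We have $\|D_0\|^2=\lambda_i^2\|\nu_i\|^2$. For $k+l\ge1$ the word $D_k^*D_l$ has the graph $K_{2,k+l}$. So for a real polynomial $p(z)=\sum p_lz^l$,
$$0\le\Big\|\sum_lp_lD_l\Big\|^2=\lambda_i\iint p(|\alpha_i|zz')^2\,d\nu_i(z)\,d\nu_i(z')+(\lambda_i^2-\lambda_i)\|\nu_i\|^2p(0)^2.$$
Take $p(z)=(1-z^2)^m$ and let $m\to\infty$. The integral tends to zero, since $\nu_i(\{0\})=0$. Hence $\lambda_i\ge1$ and $t\in\mathcal T$.

Now let $t$ be any positive definite function of finite range. It is a function on the free commutative monoid generated by the censuses of non-trivial connected circle graphs. By (P) without legs and by (B), $t=\int\chi\,d\pi(\chi)$ for a unique measure $\pi$ on strongly multiplicative functions of range $r$.

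If $\xi$ is a real combination of diagrams with the same legs, and $p$ is a real combination of closed words, then
$$0\le t\big((p\xi)^*(p\xi)\big)=\int\chi(p)^2\,\chi(\xi^*\xi)\,d\pi(\chi).$$
By the Stone–Weierstrass theorem, $\chi(\xi^*\xi)\ge0$ on the support of $\pi$. So every $\chi$ in the support satisfies (P), and therefore belongs to $\mathcal T$. ∎

**Corollary 1.** *A positive definite function of finite range depends only on the lists of degrees in the components.*

For example, let $T(V)$ count the triples of mutually crossing blocks. If $qsb\ne0$, then $q^{cr}s^{n-cc}b^Hz^T$ can be positive definite only for $z=1$. Indeed, a triangle with a tail of length two and a square with a tail of length one have the same degrees.

**Remark 3.** Finite range cannot be dropped. The normalized sum of two commuting independent free Gaussian fields has the value $2^{cc-n}$ on bipartite graphs and $0$ on all others. It distinguishes the two graphs above.

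## 6. Free convolutions and the sizes of components

**Corollary 2.** *Let $a_1=1$ and $t(V)=\prod_Ca_{|C|}$, where $C$ runs over the components and $|C|$ is the number of blocks. Then $t$ is positive definite if and only if*
$$a_n=\sum_i\lambda_i\beta_i^n\quad(n\ge2),\qquad\beta_i>0,\quad\lambda_i\ge1,\quad\sum_i\lambda_i\beta_i\le1.$$
*In this case, with $s=a_2$ and $b=\sqrt{a_2}$,*
$$s^{n-cc(V)}\le t(V)\le b^{H(V)}.\tag{6}$$

**Proof.** For sufficiency take $\epsilon_i=1$ and $\nu_i=\beta_i\delta_1$.

Conversely, write $t$ as in (1), and put $\beta_i=\|\nu_i\|$. Each term of $t(K_{2,4})$ is at most the corresponding term of $t(C_6)$. The sums are equal, so every $\nu_i$ is carried by $\{-1,1\}$. Then the terms of $t(K_5)$ are $\lambda_i\beta_i^5$. Comparison with $C_5$ gives $\epsilon_i=1$. Comparison with the path on five vertices gives $\nu_i=\beta_i\delta_1$ or $\beta_i\delta_{-1}$, and these two measures give the same function.

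For $n\ge2$, the number $a_n$ is the moment of order $n-1$ of the subprobability measure $\sum\lambda_i\beta_i\delta_{\beta_i}$. So $a_n\ge a_2^{n-1}$. Since $\lambda_i\ge1$, we have $\beta_i^2\le a_2$, and hence $a_n\le a_2^{n/2}$. ∎

Let $\gamma_1$ be the normal law and $D_c$ the dilation by $c$. The law of this process is the free convolution of a semicircle law with the measures $(D_{\sqrt{\beta_i}}\gamma_1)^{\boxplus\lambda_i}$. By [BBLS] these free powers exist for all $\lambda_i>0$. For distinct $\beta_i$ the *process* exists only when every $\lambda_i\ge1$, because the $a_n$ determine the pairs $(\beta_i,\lambda_i)$.

## 7. Negative definite functions and norms on the permutation group

Call a real function $\psi$ on pair-partitions *negative definite* if $e^{-\tau\psi}$ is positive definite for all $\tau>0$. Call it *additive* if it is the sum of its values on the components.

**Theorem 2.** *An additive function $\psi$ of finite range is negative definite if and only if*
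$$\psi(V)=c\,(n-cc(V))+\sum_{v\in V}\int_{-1}^1\frac{1-x^{d(v)}}{1-x}\,d\rho(x)\tag{7}$$
*for some $c\ge0$ and some finite positive measure $\rho$ on $[-1,1]$.*

**Proof.** Write $t=e^{-\tau\psi}$ as in (1). Put $\beta_i=\|\nu_i\|$, with $\beta_1$ the largest. As $\tau\to0$,
$$1-O(\tau)=t(C_4)\le\beta_1^3.$$
By (2), $\lambda_1=1+O(\tau)$ and $\sum_{i\ge2}\lambda_i\beta_i=O(\tau)$. Since $\lambda_i\ge1$, the terms with $i\ge2$ contribute $O(\tau^2)$ to (1).

The value on $K_2$ now shows that $\epsilon_1=1$. After reflecting $\nu_1$ if necessary, it also shows that $\int x\,d\nu_1=1-O(\tau)$. Put $\tilde\nu=\lambda_1\nu_1+(1-\lambda_1\beta_1)\delta_0$. For connected $F$ with $n$ vertices,
$$t(F)=\lambda_1^{1-n}\prod_v\int x^{d(v)}d\tilde\nu+O(\tau^2).$$
Along a subsequence, $(\lambda_1-1)/\tau\to c$ and $(1-x)\tilde\nu/\tau\to\rho$ weakly. The limit of $(1-t(F))/\tau$ is then (7).

Conversely, suppose first that $\rho=(1-x)\rho'$ with $\rho'$ finite. The sequence $\exp(-\tau\int(1-x^k)\,d\rho')$ is the moment sequence of the product of the points of a Poisson process of intensity $\tau\rho'$. Hence $e^{-\tau\psi}\in\mathcal T$, with one term and $\lambda=e^{c\tau}$. Such measures $\rho$ are weakly dense, which gives the general case. ∎

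Embed $S(n)$ in $\mathcal P_2(2n)$ by $\sigma\mapsto\{(k,2n+1-\sigma(k)):1\le k\le n\}$. The crossing graph is then the graph of inversions of $\sigma$. By [BS3, Theorem 1], positive definite functions on pair-partitions restrict to positive definite functions on $S(n)$.

**Corollary 3.** *Each function (7) restricts to a symmetric, subadditive, conditionally negative definite function on $S(\infty)$. It is a norm unless $c=0$ and $\rho$ is carried by $\{-1\}$.*

**Proof.** Only subadditivity needs an argument. The number $n-cc$ counts the initial intervals not preserved by $\sigma$, so it is subadditive.

The inversion sets satisfy
$$\operatorname{Inv}(\sigma\sigma')=\operatorname{Inv}(\sigma')\,\triangle\,\sigma'^{-1}\operatorname{Inv}(\sigma).$$
For independent signs $\eta_j$ of mean $x$, we have $1-x^{|A|}=\mathbb E\,|1-\prod_{j\in A}\eta_j|$. This is subadditive under symmetric difference. Apply it to the inversions containing a given point, sum over the points, and integrate. The point $x=1$ is covered by continuity. ∎

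For $p>0$, the function $\sum_vd(v)^p$ is negative definite on pair-partitions exactly when $p\le1$. For $p<1$ use the formula $k^p=c_p\int_0^\infty(1-e^{-ku})u^{-1-p}du$, and for $p=1$ take $\rho=\delta_1$. For $p>1$, note that (7) is $O(n^2)$ on $K_n$. These norms interpolate between the norm $H$ of [BB], as $p\to0$, and twice the number of inversions.

**Remark 4.** Positivity on $S(\infty)$ would not suffice in Theorem 1. Let $U_k$ be independent uniform random variables. The probability that $\sigma$ lies in the subgroup generated by the transpositions $(k,k+1)$ with $U_k<U_{k+1}$ is $\prod_C1/|C|!$. So this function is positive definite on $S(\infty)$. It violates (6), since $1/6<(1/2)^2$.

## 8. Questions and problems

**Problem 1.** Does Theorem 1 remain true if the type of a ball also records the cyclic order of the endpoints of its blocks?

**Problem 2.** Describe all strongly multiplicative positive definite functions of the crossing graph, with no restriction on the range.

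**Problem 3.** Describe the functions of finite range which are positive definite on $S(\infty)$. By Remark 4 this class is strictly larger.
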